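# Sparse Quantile Regression with a Shrinking Density Window: Minimax Lower Bounds under a Small-Ball Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang (2019) analyzes $L_1$-regularized quantile regression ($l_1$-QR) when the error density is only known to be at least $m_0$ on a window $[-b_0,b_0]$, and remarks that $b_0$ may tend to zero. This paper studies how fast. We work with regressors that are individually sub-Gaussian and satisfy a small-ball condition, in place of her jointly sub-Gaussian regressors. With $s$ nonzero coefficients, $l_1$-QR keeps its usual rate if $m_0b_0$ exceeds a multiple of $\sqrt{s\log p/n}$. We construct uncorrelated $\pm1$ regressors, all of whose projections are asymptotically those of independent signs, for which every estimator has unbounded worst-case error once $m_0b_0\le s^{1/2-o(1)}/\sqrt n$. This holds even for independent errors with a known density. If $p>s^2$ and the small-ball constant may decay like $(\log s)^{-1/2}$, the lower bound also acquires the factor $\sqrt{\log p}$. Over an $L_1$ ball of radius $R$, a range of narrow windows has minimax rate $R/(m_0b_0\sqrt n)$, up to a factor $n^{o(1)}\sqrt{\log p}$. Even when projections have bounded moments of every order, $m_0b_0$ must be at least of order $s^{1/4}/\sqrt n$. The threshold for jointly sub-Gaussian regressors is not settled here.

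KEY WORDS: Hadamard design, $L_1$ penalty, minimax lower bound, oblivious outliers, quantile regression, small-ball condition, soft sparsity.

## 1 Introduction

Quantile regression (Koenker and Bassett (1978)) asks very little of the random errors. No moment is needed, and the classical theory involves the error density only near the target quantile. With many regressors the word "near" must be quantified, because the estimation error competes with the width of the region where the density is controlled.

Belloni and Chernozhukov (2011) derived the rate $\sqrt{s\log p/n}$ for $l_1$-QR with $n$ observations, $p$ regressors and $s$ nonzero coefficients. They assumed a smooth density and a growth condition on $s$. Wang (2019) obtained the same rate for sub-Gaussian regressors when the density is merely at least $m_0$ on an interval $[-b_0,b_0]$, which we call the *window*. Her Remark 2 allows $b_0\to0$ but specifies no rate. Her minimax lower bounds are computed from normal errors and do not involve $b_0$.

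Write $\alpha=m_0b_0$. The usual analysis requires $\alpha\gtrsim\sqrt{s\log p/n}$, so the window must be as wide as the estimation error. The same requirement appears as $n\gtrsim d/\alpha^2$ in regression with oblivious outliers, where $d$ is the dimension and $\alpha$ is the probability of a small error (d'Orsi et al. (2021a, 2021b)).

One may suspect that this is only a defect of convex methods. With Gaussian regressors and independent errors having an atom of mass $\alpha$ at zero, $O(d/\alpha)$ observations determine the coefficients exactly. Diakonikolas et al. (2025) give evidence that the second power of $1/\alpha$ is a computational cost in that model.

The closest statistical lower bound is due to Chen and d'Orsi (2022). They construct designs on which every estimator has unbounded error, although the fitted values are spread over order $\max\{\alpha^{-2}\log d,\ d/\alpha\}$ observations. They leave open the range from there to $d/\alpha^2$. In the present notation, their bound corresponds to $\alpha\lesssim\max\{\sqrt{\log s/n},\ s/n\}$.

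This paper takes up three questions.

- Can any estimator tolerate a much narrower window than $l_1$-QR?
- How does the window affect the minimax rate under soft sparsity?
- Do moment conditions on the regressors remove the difficulty?

The *first main contribution* is a negative answer to the first question, in the worst case over regressors satisfying a small-ball condition. The minimax error is infinite when $\alpha\le s^{1/2-o(1)}/\sqrt n$. For $s=\sqrt n$, this raises the known threshold from about $n^{-1/2}$ to $n^{-1/4-o(1)}$, which is the correct exponent when $p$ is polynomial in $n$. The construction also closes the gap of Chen and d'Orsi up to a factor $d^{o(1)}$. A variant with small-ball constant of order $(\log s)^{-1/2}$ recovers the factor $\sqrt{\log p}$ when $p>s^2$.

The *second main contribution* concerns an $L_1$ ball of radius $R$, for the same class of regressors. In a range of narrow windows, the minimax error is $R/(\alpha\sqrt n)$ up to a factor $n^{o(1)}\sqrt{\log p}$, and $l_1$-QR attains it to this accuracy.

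The *third main contribution* is an explicit design whose projections have bounded moments of all orders, and on which $\alpha\gtrsim s^{1/4}/\sqrt n$ is necessary. These examples are not jointly sub-Gaussian with a bounded parameter. We prove that for jointly sub-Gaussian regressors with a well-conditioned covariance matrix, our method cannot give a threshold above order $\log^2p/\sqrt n$.

Several ingredients are borrowed. The combination of lattice-valued errors, rescaling and Fano's inequality comes from Chen and d'Orsi (2022). The divisibility calculation is classical in the theory of Reed–Muller codes (MacWilliams and Sloane (1977)). Uniform approximation by randomized Hadamard matrices was established, for Gaussian multipliers, by Cherapanamjeri and Nelson (2022). The new step is to use divisibility to build a well-spread design on which exponentially many coefficient vectors have fitted values that differ by small integers.

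Section 2 states the assumptions and Section 3 gives the upper bounds. Section 4 contains the lower bounds, and Section 5 considers stronger conditions on the regressors. Section 6 concludes. All proofs are in the appendix.

## 2 The model and the assumptions

### 2.1 Background

Fix $0<\tau<1$. We observe $n$ independent copies of $(X,Y)$, where $X=(1,X_-')'\in\mathbb R^p$ and

$$Y=X'\beta^*+\epsilon,\qquad P(\epsilon\le0\mid X)=\tau. \tag{1}$$

For a vector $\beta$, let $\beta_-$ denote its slope components. Following Wang (2019), hard and soft sparsity mean, respectively, that $\beta^*$ belongs to

$$\mathbb B_0(s)=\{\beta:\|\beta_-\|_0\le s-1\}\quad\text{or}\quad\mathbb B_1(R)=\{\beta:\|\beta_-\|_1\le R\}.$$

The letters $c$ and $C$ denote positive absolute constants whose values may change. With $\phi$ and $\Phi$ the standard normal density and distribution function, put

$$c_\tau=\tfrac12\phi\big(|\Phi^{-1}(\tau)|+1\big),\qquad \omega(x)=\exp\big\{2\sqrt{\log x\,\log\log x}\big\},\quad x\ge3.$$

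The function $\omega$ is increasing, and $\omega(x)=x^{o(1)}$.

### 2.2 Three Basic Assumptions

Under hard sparsity, let $S=\{1\}\cup\{j:\beta_j^*\ne0\}$ and $\Gamma=\{v:\|v_{S^c}\|_1\le3\|v_S\|_1\}$. Under soft sparsity, let $S=\{1\}$ and $\Gamma=\mathbb R^p$.

**Assumption 1.** The error satisfies (1), and its conditional density given $X$ is at least $m_0$ on $[-b_0,b_0]$. We write $\alpha=m_0b_0$.

**Assumption 2.** For some $\sigma_x\ge1$, we have $E\exp(tX_j)\le\exp(t^2\sigma_x^2/2)$ for all real $t$ and $j\ge2$.

**Assumption 3.** For some $0<\kappa\le1$, we have $P(|X'v|\ge\kappa\|v\|_2)\ge\kappa$ for all $v\in\Gamma$.

*Remark 1.* Assumption 1 is that of Wang (2019). She assumes that all projections of $X_-$ are sub-Gaussian, whereas Assumption 2 concerns only the coordinates. Assumption 3 is the small-ball condition of Mendelson (2015). By the Paley–Zygmund inequality, it follows from joint sub-Gaussianity together with an eigenvalue bound $v'\Sigma v\ge m_1\|v\|_2^2$ on $\Gamma$, where $\Sigma=E(XX')$.

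## 3 Estimation error bounds for $L_1$-regularized quantile regression

Let $\rho_\tau(u)=u\{\tau-\mathrm I(u<0)\}$, and let $\widehat\beta$ be any minimizer of

$$n^{-1}\sum_{i=1}^n\rho_\tau(Y_i-X_i'\beta)+\lambda\|\beta_-\|_1 .$$

**Theorem 3.1.** *Suppose Assumptions 1–3 hold. Take $\lambda=4\sigma_x\sqrt{\log p/n}$ and put $\eta=200\sigma_x\kappa^{-3}\sqrt{\log p/n}$. Each of the following holds with probability at least $1-4/p$.*

*(i) (hard sparsity case) If $\beta^*\in\mathbb B_0(s)$ and $\alpha\ge\sqrt s\,\eta$, then $\|\widehat\beta-\beta^*\|_2\le\sqrt s\,\eta/m_0$.*

*(ii) (soft sparsity case) If $\beta^*\in\mathbb B_1(R)$ and $\alpha\ge\eta$, then*

$$\|\widehat\beta-\beta^*\|_2\le\max\Big\{\frac{\eta}{m_0},\ \sqrt{\frac{R\eta}{m_0}},\ \frac{R\eta}{\alpha}\Big\}.$$

*Remark 2.* This theorem is the benchmark for our lower bounds. Its proof follows Belloni and Chernozhukov (2011) and Wang (2019), while keeping track of $b_0$. In part (ii), the last term is the largest when $\eta\le\alpha\le\sqrt{m_0R\eta}$.

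## 4 Minimax lower bounds for estimation

### 4.1 Fitted Values That Differ by Integers

Our lower bounds hold even if the estimator knows the distributions of both the regressors and the errors. For a regressor law $P_X$ and a parameter set $\mathbb B$, let $r^*(P_X,\mathbb B)$ be the supremum of those $r$ with the following property. There is a density $f$ satisfying Assumption 1 such that, when $\epsilon\sim f$ is independent of $X$,

$$\inf_{\widetilde\beta}\ \sup_{\beta^*\in\mathbb B}P\big(\|\widetilde\beta-\beta^*\|_2\ge r\big)\ge\tfrac12 .$$

The infimum is over all estimators, which may depend on $P_X$ and $f$.

**Lemma 4.1.** *Let $\mathcal Z\subset\mathbb R^p$ be finite, with $|\mathcal Z|\ge16$. Suppose that all distinct $z,\tilde z\in\mathcal Z$ satisfy $\|z-\tilde z\|_2\ge\delta$ and*

$$X'(z-\tilde z)\in\mathbb Z\ \text{ almost surely},\qquad E\{X'(z-\tilde z)\}^2\le K^2. \tag{2}$$

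*If*

$$\alpha\le c_\tau\min\Big\{1,\ \sqrt{\frac{\log|\mathcal Z|}{2nK^2}}\Big\}, \tag{3}$$

*then $r^*(P_X,\Delta\mathcal Z)\ge\Delta\delta/2$ for every $\Delta\ge2b_0$. The error density can be taken bounded by $m_0/c_\tau$, and symmetric if $\tau=1/2$.*

The density is a comb whose mass lies mainly on order $1/\alpha$ teeth, spaced $\Delta$ apart. A shift by a few teeth is hard to detect, however large $\Delta$ is.

The task is to make $\log|\mathcal Z|/K^2$ large. For $d$ independent signs, the natural choice $\mathcal Z=\{0,1\}^d$ has $K^2=d$ and gives no gain from the dimension. If each observation involves only one coefficient, then $K$ can be bounded, but the small-ball constant vanishes as $d$ grows. The next construction has both a small $K$ and a fixed small-ball constant.

### 4.2 A Design That Resembles Independent Signs

Let $d=2^\ell$ and $M=\ell^5$, and index the coordinates of $\mathbb R^d$ by $u\in\{0,1\}^\ell$. Given fixed signs $e_{h,u}$, $1\le h\le M$, define

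$$U_u=\zeta\,e_{h,u}(-1)^{w'u}. \tag{4}$$

Here $\zeta$, $h$ and $w$ are independent and uniform on $\{\pm1\}$, $\{1,\dots,M\}$ and $\{0,1\}^\ell$. Thus, up to sign, $U$ is a random row from one of $M$ Hadamard matrices. Below, $\xi$ denotes a vector of independent uniform signs, independent of $U$.

**Lemma 4.2.** *For every sufficiently large $d=2^\ell$, there are signs $e_{h,u}$ and an integer $Q\ge\sqrt d/\omega(d)$ with the following properties.*

*(a) The vector $U$ is symmetric, and $E(UU')=I$.*

*(b) For all $\|v\|_2\le1$ and $a\in\mathbb R$,*

$$\big|\,E|U'v-a|-E|\xi'v-a|\,\big|\le C/\ell .$$

*(c) The set $\mathbb Z^d$ can be partitioned into at most $e^{d/\ell}$ classes so that $U'(y-\tilde y)$ is always divisible by $Q$ when $y$ and $\tilde y$ lie in the same class.*

*Remark 3.* Both projections in (b) have mean zero, so (b) bounds the difference of their integrated distribution functions. Their Lévy distance is therefore $O(\ell^{-1/2})$, uniformly in $v$.

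For $p>d$, let $P_d$ be the law of $X=(1,U',\xi')'$, where $\xi$ has length $p-1-d$. Then $\Sigma=I$. Khintchine's inequality gives $E|\xi'v|\ge\|v\|_2/\sqrt3$, and by symmetry the same bound holds if one sign is replaced by the intercept. Applying (b) conditionally on the last $p-1-d$ coordinates gives, for large $d$,

$$E|X'v|\ge\tfrac12\|v\|_2,\qquad\text{and hence}\qquad P\big(|X'v|\ge\tfrac14\|v\|_2\big)\ge\tfrac1{16}. \tag{5}$$

The second inequality follows from the first by Cauchy–Schwarz. Thus $P_d$ satisfies Assumptions 2 and 3 with $\sigma_x=1$ and $\kappa=1/16$.

### 4.3 Minimax Lower Bounds

**Theorem 4.3.** *There is an absolute constant $N_0$ for which the following hold.*

*(i) (hard sparsity case) Let $N_0\le s\le\min(n,p)$, and let $d$ be the largest power of two below $s$. If*

$$\alpha\le\frac{c_\tau}{8\,\omega(s)}\sqrt{\frac sn},$$

*then $r^*(P_d,\mathbb B_0(s))=\infty$.*

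*(ii) (soft sparsity case) Let $p>n\ge N_0$ and*

$$n^{-1/2}\le\alpha\le\frac{c_\tau}{8\,\omega(n)}\min\big\{1,\ \sqrt{m_0R}\;n^{-1/4}\big\}.$$

*Then, for some power of two $d$ with $\omega(n)^2\le d\le n$,*

$$r^*(P_d,\mathbb B_1(R))\ge\frac{c_\tau}{32\,\omega(n)}\cdot\frac{R}{\alpha\sqrt n}.$$

*Remark 4.* The thresholds in Theorems 3.1(i) and 4.3(i) differ by a factor of order $\omega(s)\sqrt{\log p}$. Across this range of windows, the worst-case error passes from the usual rate to infinity. Under the conditions of part (ii), if also $\alpha\ge\eta$, Theorem 3.1 gives the bound $R\eta/\alpha$. This exceeds the lower bound by a factor of order $\omega(n)\sqrt{\log p}$. Both gaps are $n^{o(1)}$ when $p$ is polynomial in $n$.

In ultra-high dimension, the factor $\log p$ is itself a power of $n$. The next theorem shows that it is needed too, if the small-ball constant may decay slowly.

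**Theorem 4.4** *(hard sparsity case, ultra-high dimension). There are absolute constants $c$ and $N_1$ such that the following holds whenever $s\ge N_1$, $p>s^2$ and $s\log p\le n$. There is a law $P_X$ of $\pm1$ regressors that satisfies Assumption 2 with $\sigma_x=1$, and Assumption 3 with $\kappa=c/\sqrt{\log s}$ for every $\beta^*\in\mathbb B_0(s)$, such that*

$$\alpha\le\frac{c\,c_\tau}{\omega(s)}\sqrt{\frac{s\log p}{n}}\quad\Longrightarrow\quad r^*(P_X,\mathbb B_0(s))=\infty .$$

*Remark 5.* On this design, the window required by Theorem 3.1(i) is within a factor $s^{o(1)}$ of the narrowest window that any estimator can tolerate. This factor does not depend on $p$.

### 4.4 Fixed Regressors and Oblivious Outliers

Call an $n\times d$ matrix $\mathbb X$ *$m$-spread* if, for every $v$, deleting any $m$ or fewer entries of $\mathbb Xv$ leaves at least one quarter of its Euclidean norm. This is the notion used by Chen and d'Orsi (2022), with the constant made explicit.

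**Corollary 4.5.** *Let $d$ be a sufficiently large power of two, and let $0<\alpha\le\omega(d)^{-2}$. There are*

$$n\ge\frac{c\,d}{\alpha^2\omega(d)^2}$$

*and an $(n/16)$-spread matrix $\mathbb X\in\{\pm1\}^{n\times d}$ with $\mathbb X'\mathbb X=nI$ such that the following holds. For every $r>0$, there is a symmetric error law with $P(\epsilon=0)\ge\alpha$ for which, in the model $\mathbb Y=\mathbb X\beta^*+(\epsilon_1,\dots,\epsilon_n)'$ with i.i.d. errors,*

$$\inf_{\widetilde\beta}\sup_{\beta^*\in\mathbb R^d}P\big(\|\widetilde\beta-\beta^*\|_2\ge r\big)\ge\tfrac12 .$$

*Remark 6.* Spreadness of order $d/\alpha^2$ is sufficient for bounded error (d'Orsi et al. (2021a)). The corollary shows that no level below $d^{1-o(1)}/\alpha^2$ is sufficient. For $\alpha>\omega(d)^{-2}$, the same conclusion already follows from the bound $d/\alpha$ of Chen and d'Orsi. Since the inliers here are noiseless, the Gaussian sample size $O(d/\alpha)$ does not extend to all well-spread designs, whatever the computing time.

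## 5 Could stronger conditions on the regressors help?

Lemma 4.2 controls the bulk of each projection but not its higher moments. A weaker form of the obstruction persists when all moments are bounded.

Let $u_j$ be the binary expansion of $j-1$, written with $\lceil\log_2p\rceil$ bits. Let $g$ be a uniformly random multilinear polynomial over $\mathbb F_2$ in these bits, with degree at most two and no constant term. Denote by $P_{\rm quad}$ the law of

$$X_j=(-1)^{g(u_j)},\qquad j=1,\dots,p .$$

**Theorem 5.1.** *Under $P_{\rm quad}$, we have $X_1=1$, $\Sigma=I$ and, for all $v$ and all integers $k\ge1$,*

$$E(X'v)^{2k}\le\|v\|_2^{2k}\prod_{i=1}^{k-1}(2^i+1). \tag{6}$$

*If $4\le s\le\min(n,p)$ and $\alpha\le c_\tau s^{1/4}/(5\sqrt n)$, then $r^*(P_{\rm quad},\mathbb B_0(s))=\infty$.*

*Remark 7.* For $k=1,2,3$, the constants in (6) are $1$, $3$ and $15$, the Gaussian moments. In particular, Assumptions 2 and 3 hold with absolute constants. The moment ratio in the restricted nonlinearity condition of Belloni and Chernozhukov (2011) is at least $1/\sqrt3$. The design is related to the Barnes–Wall lattice, and the use of self-dual codes in proving (6) follows Nebe et al. (2001).

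Joint sub-Gaussianity is different. The reverse Minkowski theorem of Regev and Stephens-Davidowitz (2024) limits what Lemma 4.1 can give under that assumption.

**Proposition 5.2.** *Suppose $E\exp(X_-'v)\le\exp(\sigma_x^2\|v\|_2^2/2)$ for all $v$, where $\sigma_x\ge1$. Suppose also that $\Sigma\succeq m_1I$ and $\sigma_x^2/m_1\le p^2$. Then every set $\mathcal Z$ satisfying (2) obeys*

$$|\mathcal Z|\le\tfrac32\exp\big\{C\sigma_x^2m_1^{-1}K^2\log^4p\big\}.$$

*Remark 8.* For fixed $\sigma_x$ and $m_1$, condition (3) then cannot reach beyond order $\log^2p/\sqrt n$. The proposition limits our method and does not provide an estimator.

## 6 Concluding remarks

Under a small-ball condition, a lower bound on the error density must hold on a window nearly as wide as $\sqrt{s/n}/m_0$. Otherwise no estimator has a finite worst-case error bound under hard sparsity. For $p$ polynomial in $n$, the window requirement of $l_1$-QR is therefore optimal over this class up to a factor $n^{o(1)}$.

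We have not determined the threshold under the joint sub-Gaussian assumption of Wang (2019). Under bounded moments of all orders, our results place the exponent of $s$ between $1/4$ and $1/2$. We also do not know whether the factor $\omega$ can be removed. The constants $N_0$ and $N_1$ are large, so Theorems 4.3 and 4.4 describe rates rather than behavior in moderate samples.

## A Proofs of the main theorems

**Proof of Theorem 3.1.** Define

$$\mathcal L_n(v)=n^{-1}\sum_{i=1}^n\{\rho_\tau(\epsilon_i-X_i'v)-\rho_\tau(\epsilon_i)\},\qquad\mathcal L(v)=E\mathcal L_n(v).$$

Let $r$ be the asserted error bound. Put $L=4\sqrt s\,r$ in case (i) and $L=4(r+R)$ in case (ii).

The vector $G_n=n^{-1}\sum_iX_i\{\mathrm I(\epsilon_i\le0)-\tau\}$ is a subgradient of $\mathcal L_n$ at zero. The multipliers are conditionally centered and bounded by one. Each coordinate of a summand therefore has moment generating function at most $E\cosh(tX_j)\le e^{t^2\sigma_x^2/2}$. Hence $\|G_n\|_\infty\le\lambda/2$ with probability at least $1-2/p$.

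Let $Z=\sup_{\|v\|_1\le L}|\mathcal L_n(v)-\mathcal L(v)|$. Symmetrization and contraction (Ledoux and Talagrand (1991), Theorem 4.12) give, for $t>0$,

$$Ee^{tZ}\le E\exp\Big\{4tL\Big\|n^{-1}\sum_i\xi_iX_i\Big\|_\infty\Big\}\le2p\exp(8t^2L^2\sigma_x^2/n).$$

Hence $Z\le2\lambda L$ with probability at least $1-2/p$.

Work on these two events, and suppose $\|\widehat\beta-\beta^*\|_2>r$. By convexity, some $v$ with $\|v\|_2=r$ satisfies

$$\mathcal L_n(v)+\lambda\big(\|\beta_-^*+v_-\|_1-\|\beta_-^*\|_1\big)\le0. \tag{7}$$

The first term is at least $-\lambda\|v\|_1/2$. The difference of norms is at least $\|v_{S^c}\|_1-\|v_S\|_1-2\|\beta^*_{S^c}\|_1$. It follows that

$$\|v\|_1\le4(\|v_S\|_1+\|\beta^*_{S^c}\|_1)\le L,$$

and that $v\in\Gamma$. Then (7) gives $\mathcal L(v)\le Z+\lambda L\le3\lambda L$.

On the other hand, Assumptions 1 and 3 give

$$\mathcal L(v)=E\int_0^{X'v}\{P(\epsilon\le u\mid X)-\tau\}\,du\ge\frac{m_0}2E\big[|X'v|\min(|X'v|,b_0)\big]\ge\frac{m_0\kappa^3}2\,r\min(r,b_0).$$

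Thus $\min(m_0r^2,\alpha r)\le0.12\,\eta L$. By the choice of $r$, the left side equals $\sqrt s\,\eta r$ in case (i) and is at least $\eta\max(r,R)$ in case (ii). Both values exceed $0.12\,\eta L$, a contradiction. $\square$

**Proof of Lemma 4.1.** Put $T=c_\tau/\alpha\ge1$. Let $G\sim N(0,1)$ and $W\sim\mathrm{Unif}[-1,1]$ be independent, and set

$$N=\lfloor TG+\mu\rfloor,\qquad\epsilon=\Delta N+b_0W .$$

By continuity, we can choose $\mu$ so that $P(N<0)+\frac12P(N=0)=\tau$. Since $\Delta\ge2b_0$, this gives $P(\epsilon\le0)=\tau$. For $\tau=1/2$ we have $\mu=1/2$, and $\epsilon$ is symmetric.

The event $\{N=0\}$ corresponds to an interval for $G$ that has length $1/T\le1$ and contains $\Phi^{-1}(\tau)$. Hence $P(N=0)\ge2c_\tau/T=2\alpha$, and the density of $\epsilon$ is at least $m_0$ on $[-b_0,b_0]$. It is everywhere at most $\phi(0)/(2b_0T)\le m_0/c_\tau$.

Fix $z,\tilde z\in\mathcal Z$. Since $X'(z-\tilde z)$ is an integer, under $\beta^*=\Delta z$ we can write

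$$Y=\Delta X'\tilde z+\Delta\big\lfloor TG+\mu+X'(z-\tilde z)\big\rfloor+b_0W .$$

Under $\beta^*=\Delta\tilde z$, the same formula holds without the term $X'(z-\tilde z)$. By data processing, the Kullback–Leibler divergence between the two sample laws is at most

$$\frac{nE\{X'(z-\tilde z)\}^2}{2T^2}\le\frac{nK^2\alpha^2}{2c_\tau^2}\le\frac14\log|\mathcal Z|.$$

Since $\log2\le\frac14\log|\mathcal Z|$, Fano's inequality shows that every test for $z$ has maximal error probability at least $1/2$. An estimate at distance less than $\Delta\delta/2$ from $\Delta z$ identifies $z$. This proves the claim. $\square$

**Proof of Lemma 4.2.** Part (a) holds for any signs $e_{h,u}$, by orthogonality of the characters $(-1)^{w'u}$.

(c) Take

$$j=\big\lfloor\ell/2-\sqrt{3.5\,\ell\log\ell}\big\rfloor,\qquad Q=2^j.$$

Because $3.5\log2<4$, we have $Q\ge\sqrt d/\omega(d)$ for large $d$.

For $A\subset\{1,\dots,\ell\}$, write $u^A=\prod_{i\in A}u_i$. Over the integers,

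$$(-1)^{w'u}=\prod_{i=1}^\ell(1-2w_iu_i)=\sum_A(-2)^{|A|}w^Au^A.$$

The terms with $|A|\ge j$ vanish modulo $Q$. For $y\in\mathbb Z^d$, all values of $U'y$ modulo $Q$ are therefore determined by the residues

$$\sum_ue_{h,u}y_uu^A\pmod Q,\qquad1\le h\le M,\quad|A|<j.$$

Classify $y$ by these residues. By Hoeffding's inequality, there are at most $d\ell^{-7}$ sets with $|A|<j$. The logarithm of the number of classes is thus at most $Md\ell^{-7}\log Q\le d/\ell$. This also holds for any signs.

(b) It suffices to treat $\zeta=1$, since averaging over $\zeta$ only combines $v$ and $-v$. Draw the signs $e_{h,u}$ independently and uniformly. Expectations in the following definition are taken with these signs held fixed:

$$\Psi(x,y,a)=E|U'x+U'y-a|-E|U'x+\xi'y-a|.$$

For $0\le k\le\ell$, let $\mathcal T_k$ consist of the triples $(x,y,a)$ in which $x$ and $y$ have disjoint supports of size at most $2^k$, both have Euclidean norm at most one, and $\|y\|_\infty\le2^{-k/2}$.

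Fix such a triple, and condition on the signs indexed by the support of $x$. The first term of $\Psi$ is a convex function of the remaining signs, and the second term is its conditional mean. By Cauchy–Schwarz and Parseval's identity, this function is $\|y\|_\infty/\sqrt M$-Lipschitz.

Talagrand's inequality states that a convex $L$-Lipschitz function of independent signs deviates from its mean by more than $t$ with probability at most $Ce^{-ct^2/L^2}$ (Ledoux (2001), Chapter 4). Hence

$$P\big(|\Psi(x,y,a)|>t\big)\le C\exp(-cMt^22^k). \tag{8}$$

We now discretize $\mathcal T_k$. Round the entries of $x$ and $y$ toward zero to multiples of $d^{-2}$. For $|a|\ge2\sqrt d$, the value of $\Psi$ depends on $a$ only through its sign. We may therefore restrict $a$ to $[-2\sqrt d,2\sqrt d]$ and round it to a grid of spacing $1/d$.

The rounded triples lie in $\mathcal T_k$, and there are at most $\exp(C\ell2^k)$ of them. Since $\Psi$ is 2-Lipschitz in each argument, rounding changes it by at most $6/d$. Take $t=C_1\sqrt{\ell/M}=C_1\ell^{-2}$ in (8), with $C_1$ large. A union bound shows that there are signs for which

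$$\max_{0\le k\le\ell}\ \sup_{\mathcal T_k}|\Psi|\le C_1\ell^{-2}+6/d. \tag{9}$$

Now let $\|v\|_2\le1$. Rank its coordinates by decreasing absolute value, and let $v^k$ retain those with ranks in $[2^k,2^{k+1})$. Then $\|v^k\|_\infty\le2^{-k/2}$.

Pass from $\xi'v$ to $U'v$ by replacing $\xi'v^k$ with $U'v^k$, for $k=0,\dots,\ell$ in turn. Step $k$ changes the expected absolute deviation from $a$ by

$$E_\xi\,\Psi\Big(\sum_{i<k}v^i,\ v^k,\ a-\sum_{i>k}\xi'v^i\Big).$$

The argument of $\Psi$ lies in $\mathcal T_k$. Summing (9) over the $\ell+1$ steps proves (b). $\square$

**Proof of Theorem 4.3.** A greedy packing gives at least $e^{d/8}$ points of $\{0,1\}^d$ whose pairwise Hamming distances exceed $d/4$. For $\ell\ge16$, one class of Lemma 4.2(c) contains at least $e^{d/16}$ of them. Divide these points by $Q$ and place them in the coordinates occupied by $U$. The resulting set $\mathcal Z$ satisfies (2) under $P_d$, with

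$$\log|\mathcal Z|\ge d/16,\qquad K=\omega(d),\qquad\delta=\sqrt d/(2Q).$$

For $d\le n$, condition (3) therefore holds if

$$\alpha\le\frac{c_\tau}{\omega(d)}\sqrt{\frac d{32n}}. \tag{10}$$

(i) Here $s/2\le d\le s-1$. Thus (10) holds, and $\Delta\mathcal Z\subset\mathbb B_0(s)$ for every $\Delta$. Let $\Delta\to\infty$ in Lemma 4.1.

(ii) Let $B=32n\alpha^2\omega(n)^2/c_\tau^2$, and let $d$ be the power of two in $[B,2B)$. The conditions on $\alpha$ give $\omega(n)^2\le d\le n$, so (10) holds. Moreover,

$$\sqrt d\le8\alpha\sqrt n\,\omega(n)/c_\tau .$$

Take $\Delta=RQ/d$, so that $\Delta\mathcal Z\subset\mathbb B_1(R)$. The upper bound on $\alpha$ gives

$$\Delta\ge\frac{R}{\sqrt d\,\omega(n)}\ge\frac{c_\tau R}{8\alpha\sqrt n\,\omega(n)^2}\ge\frac{2\alpha}{m_0}=2b_0 .$$

Lemma 4.1 now yields $r^*\ge R/(4\sqrt d)$, which implies the stated bound. $\square$

**Proof of Theorem 4.4.** The design is an equal mixture of two laws for $X_-$. The first handles directions with a large $L_1$ norm, and the second handles the rest. Below, $y$ denotes a vector of slopes.

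*The first component.* Let $A_0$ be a large absolute constant. Let $d=2^\ell\in[A_0s,2A_0s)$ and $D=\lceil A_0\log p\rceil$, and take $U$ and $Q$ from Lemma 4.2.

Draw independent uniform maps $\pi_1,\dots,\pi_D$ from the slope indices to $\{0,1\}^\ell$. Define matrices $H_t$ by

$$(H_ty)_u=\sum_{j:\pi_t(j)=u}y_j .$$

Fix a set $J$ of at most $2s$ slope indices, and reveal its $D|J|$ images in sequence. Each repeats an earlier image under the same map with conditional probability at most $2/A_0$. For large $A_0$, the probability of at least $D|J|/24$ repetitions is at most

$$2^{D|J|}(2/A_0)^{D|J|/24}\le p^{-A_0|J|}.$$

A union bound shows that, with probability at least $3/4$,

$$\sum_t|\pi_t(J)|\ge\tfrac{23}{24}D|J|\qquad\text{whenever }|J|\le2s.$$

We apply the null space property of expanders (Foucart and Rauhut (2013), Theorem 13.11) with expansion constant $1/24$. It states that, for all $y$ and all $|J|\le s$,

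$$\|y_J\|_1\le\frac1{10}\|y_{J^c}\|_1+\frac6{5D}\sum_t\|H_ty\|_1. \tag{11}$$

For an indicator vector $1_J$ with $|J|=s-1$, the expected value of $\|H_t1_J\|_2^2$ is at most $s+s^2/d\le2s$. Two applications of Markov's inequality show that, with probability at least $3/4$, at least half of these sets $J$ satisfy

$$D^{-1}\sum_t\|H_t1_J\|_2^2\le16s. \tag{12}$$

Fix maps with both properties. The first component is $X_-=H_t'U$, with $t$ uniform and independent of $U$.

*The second component.* Let $n_1=\lfloor s\log p/\{12\log(2s)\}\rfloor$, and draw an $n_1\times(p-1)$ matrix $F$ of independent signs.

Put $\psi(x)=\min\{1,(4|x|-1)_+\}$. For $\|y\|_2=1$, the Paley–Zygmund inequality gives $E\psi(\xi'y)\ge3/16$. By symmetrization and contraction,

$$E\sup_{\|y\|_1\le L}\Big|n_1^{-1}\sum_i\psi\big((Fy)_i\big)-E\psi(\xi'y)\Big|\le CL\sqrt{\log p/n_1}.$$

The right side is at most $1/16$ for $L=c\sqrt{s/\log s}$. We can therefore fix $F$ so that, whenever $\|y\|_1\le L\|y\|_2$, at least one eighth of the entries of $Fy$ have absolute value at least $\|y\|_2/4$. The second component is a uniformly chosen row of $F$, multiplied by a random sign.

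*Assumptions 2 and 3.* The mixture is symmetric and has $\pm1$ coordinates, so Assumption 2 holds with $\sigma_x=1$.

Let $v=(v_1,y')'\in\Gamma$ be a unit vector, and put $J=S\setminus\{1\}$. If $|v_1|\ge1/20$, symmetry gives $P(|X'v|\ge1/20)\ge1/2$.

Suppose $|v_1|<1/20$, so that $\|y\|_2\ge0.99$. Symmetry gives $P(|X'v|\ge a)\ge\frac12P(|X_-'y|\ge a)$, so it suffices to consider $X_-'y$. If $\|y\|_1\le L\|y\|_2$, the second component gives the required bound.

Otherwise, note that $\|v_S\|_1\ge\|v\|_1/4\ge1/4$. Hence $\|y_J\|_1\ge4|v_1|$ and $\|y_{J^c}\|_1\le4\|y_J\|_1$. By (11),

$$D^{-1}\sum_t\|H_ty\|_1\ge\tfrac12\|y_J\|_1\ge\tfrac1{10}\|y\|_1 .$$

Since $\|H_ty\|_1\le\|y\|_1$, at least one twentieth of the indices $t$ satisfy

$$\|H_ty\|_2\ge\frac{\|y\|_1}{20\sqrt d}\ge\frac c{\sqrt{\log s}}.$$

Applying (5) to $U'H_ty$ proves Assumption 3 with $\kappa=c/\sqrt{\log s}$.

*The hypotheses.* Since $p>s^2$, there are at least $p^{s/3}$ sets $J$ of size $s-1$. Keep those satisfying (12). Group them by the value of $F1_J$ and by the classes of $H_11_J,\dots,H_D1_J$ in Lemma 4.2(c).

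The number of groups is at most $(2s)^{n_1}e^{Dd/\ell}$. Here $(2s)^{n_1}\le p^{s/12}$ and $Dd\le4A_0^2s\log p$. For large $s$, some group therefore has at least $p^{s/6}$ members.

Let $\mathcal Z$ consist of the vectors $(0,1_J'/Q)'$ from this group. Differences of fitted values vanish under the second component and are integers under the first. By (12), their second moments are at most $32s/Q^2\le C\omega(s)^2$. Thus Lemma 4.1 applies with $\log|\mathcal Z|\ge(s\log p)/6$ and $K=C\omega(s)$. Let $\Delta\to\infty$. $\square$

**Proof of Corollary 4.5.** List the $2Md$ equally likely rows in (4). Repeat the list as many times as possible subject to

$$n\le\frac{c_{1/2}^2\,d}{32\alpha^2\omega(d)^2}.$$

At least one copy fits for large $d$, because $\alpha\le\omega(d)^{-2}$ and $M=o(\omega(d)^2)$. Thus $n$ is at least half of this bound.

We have $\mathbb X'\mathbb X=nI$. For a unit vector $v$, (5) gives $\|\mathbb Xv\|_1\ge n/2$. By Cauchy–Schwarz, any $n/16$ entries contribute at most $n/4$ to this sum. The remaining entries therefore have Euclidean norm at least $\sqrt n/4$, so $\mathbb X$ is $(n/16)$-spread.

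Use the set $\mathcal Z$ from the proof of Theorem 4.3. Repeat the proof of Lemma 4.1 with $\tau=1/2$ and $\epsilon=\Delta N$. Then $P(\epsilon=0)\ge2\alpha$, and the divergence bound is unchanged because $\mathbb X'\mathbb X=nI$. Take $\Delta\ge2r/\delta$. $\square$

**Proof of Theorem 5.1.** We have $X_1=1$ because $g(0)=0$. The linear part of $g$ makes distinct coordinates orthogonal, so $\Sigma=I$.

To prove (6), set $\ell_p=\lceil\log_2p\rceil$ and extend $v$ by zeros to all of $\{0,1\}^{\ell_p}$. For points $a_1,\dots,a_{2k}$ of this cube, the expectation $E\prod_i(-1)^{g(a_i)}$ is zero or one. It can be one only if the rows of the matrix with columns $a_1,\dots,a_{2k}$ span a self-orthogonal subspace of $\mathbb F_2^{2k}$.

Every such subspace lies in a self-dual code, and the number of self-dual codes of length $2k$ is $\prod_{i=1}^{k-1}(2^i+1)$ (MacWilliams and Sloane (1977), Chapter 19).

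Fix a self-dual code and an information set $I$ of size $k$. Its complement is an information set of the dual code, and hence of the same code. A matrix with rows in the code is thus determined by its columns in $I$, and also by its columns in $I^c$. Summing over these matrices and applying Cauchy–Schwarz gives

$$\sum\ \prod_{i\in I}|v_{a_i}|\prod_{i\notin I}|v_{a_i}|\le\|v\|_2^{2k}.$$

Summing over the codes proves (6).

For the lower bound, let $d=2^\ell\in(s/2,s]$. Use the first $d$ coordinates, indexed by $u\in\{0,1\}^\ell$. Over the integers,

$$(-1)^{g(u)}=\prod_{A}(1-2u^A)=\sum_B\gamma_B(g)\,u^B,$$

where the product runs over the monomials of $g$. Since $|A|\le2$, the coefficient $\gamma_B(g)$ is divisible by $2^{\lceil|B|/2\rceil}$.

For $y\in\mathbb Z^d$, all values of $X'y$ modulo $d$ are therefore determined by the residues

$$\sum_uy_uu^B\pmod{2^{\ell-\lceil|B|/2\rceil}},\qquad B\subset\{1,\dots,\ell\}.$$

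The average size of $B$ is $\ell/2$, so there are at most $2^{3\ell d/4}=(d^{3/4})^d$ residue patterns. The cube $[0,2d^{3/4}]^d$ contains at least $(2d^{3/4})^d$ integer points. Hence at least $2^d$ of them share a pattern.

Divide these points by $d$ to obtain $\mathcal Z$. It satisfies (2) with $K^2=4\sqrt d$, and $\log|\mathcal Z|\ge d\log2$. The assumed bound on $\alpha$ implies (3). Since $\Delta\mathcal Z\subset\mathbb B_0(s)$ for every $\Delta$, the result follows on letting $\Delta\to\infty$. $\square$

**Proof of Proposition 5.2.** Put $t=10(\log p+2)$. We use two results from Regev and Stephens-Davidowitz (2024).

First, if a lattice $\Lambda\subset\mathbb R^p$ has all sublattice determinants at least one, then

$$\sum_{y\in\Lambda}\exp(-\pi t^2\|y\|_2^2)\le3/2. \tag{13}$$

Second, call such a lattice *stable* if its own determinant is one. The dual of a stable lattice is stable.

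Let $\zeta$ be an independent random sign, and put $V=\zeta\Sigma^{-1/2}X$. This vector is isotropic, and it is sub-Gaussian with variance proxy $\sigma^2=\sigma_x^2/m_1$. Define

$$\Lambda=\{v:V'v\in\mathbb Z\text{ almost surely}\}.$$

This subgroup is discrete because the support of $V$ spans $\mathbb R^p$. We may assume it is nontrivial.

Choose a nonzero sublattice $\Lambda_0$ minimizing $\det(\Lambda_0)^{1/\mathrm{rank}(\Lambda_0)}$, and call the minimum $\mu$. Then $\Lambda_0/\mu$ is stable, and so is its dual $\mu\Lambda_0^*$. In particular, nonzero vectors of $\Lambda_0^*$ have norm at least $1/\mu$.

Let $V_0$ be the projection of $V$ onto the span of $\Lambda_0$. It takes values in $\Lambda_0^*$, and

$$P(V_0=y)\le P(V'y\ge\|y\|_2^2)\le\exp\{-\|y\|_2^2/(2\sigma^2)\}.$$

Suppose $\mu^{-2}\ge4\pi t^2\sigma^2$. Split this exponential into two equal factors and apply (13) to $\mu\Lambda_0^*$. This gives

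$$1\le E\|V_0\|_2^2\le\frac12\sup_{r\ge1/\mu}r^2e^{-r^2/(4\sigma^2)}\le2\pi t^2\sigma^2e^{-\pi t^2}.$$

The right side is less than one because $\sigma\le p$, a contradiction. Hence $\mu^{-2}<4\pi t^2\sigma^2$.

Finally, fix $z_0\in\mathcal Z$. The vectors $\Sigma^{1/2}(z-z_0)$, $z\in\mathcal Z$, are distinct points of $\Lambda$ with norm at most $K$. Applying (13) to $\Lambda/\mu$ yields

$$|\mathcal Z|\le\tfrac32\exp(\pi t^2K^2/\mu^2)\le\tfrac32\exp(4\pi^2t^4\sigma^2K^2).\qquad\square$$
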